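# Polynomial burn in of the adaptive independent chain for nearly normal targets in high dimension and regular targets in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a version of the adaptive independent chain (AIC) of Gåsemyr (2003) in which a normal proposal is refitted to the past states after every iteration. It uses no defensive component, no bound on the covariance and no projection. We prove two finite-time bounds, valid from any initial proposal. First, let the target on $\mathbb R^d$ have a density within a constant factor of an unknown normal density, and let the adaptation weights be of order $t^{-1/2}$. Then any fixed accuracy in total variation is reached in $O((D_0+d^2\log(d+1))^2)$ iterations, where $D_0$ is the Kullback–Leibler divergence of the initial proposal from that normal distribution. After this, the chain forgets its past in a number of iterations that does not depend on $d$. Second, fix a target satisfying a growth condition and a weak radial monotonicity condition, which allow several modes and tails heavier than normal. With equal weights on the past, the burn in is polynomial in the misfit of the initial proposal. In both settings the chain without adaptation can need exponentially many iterations.

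**Key words:** adaptive MCMC, burn in, high dimension, independent chain, Kullback–Leibler divergence, unbounded weights.

## 1 Introduction

Suppose that samples are wanted from a distribution $\Pi$ whose density $\pi$ is known up to a constant. The Metropolis–Hastings independent chain (IC) draws its candidates from a fixed density $p$. When $p$ resembles $\pi$, it gives nearly independent samples at a few evaluations of $\pi$ each. Otherwise it hardly moves; see Deligiannidis et al. (2024) for unbounded weights $\pi/p$, and Brown (2026) for high dimension. The adaptive independent chain (AIC) of Gåsemyr (2003) tries to get from the second situation to the first by fitting the proposal to the output of the chain.

Gåsemyr argued heuristically that this should pay. The accept–reject step makes the states more typical of $\Pi$ than the candidates, so each fit should improve on the one before. He also suggested that high dimension need not be a worse problem for the AIC than for other samplers. His convergence theorems, however, need either weights that are bounded uniformly over all proposals, or unspecified waiting times between the updates. In his Remark 1 he asks for an argument that uses the improvement of the proposals, and identifies the effect of the accept–reject step as the main obstacle.

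Later theory has mostly kept some form of uniformity. Andrieu and Moulines (2006), Holden, Hauge and Holden (2009), Giordani and Kohn (2010) and Brofos et al. (2022) use proposals, or fixed components of proposals, that dominate the target. The general theorems of Roberts and Rosenthal (2007) and Chotard (2026) assume that the mixing times, or the states and parameters, are bounded in probability. Vihola (2011) studies stability without a covariance bound for the random walk algorithm of Haario, Saksman and Tamminen (2001). Non-asymptotic bounds are given by Hird, Maire and Negrea (2026) and Hofstadler and Rudolf (2026), for kernels that contract already before anything is learned. Gabrié, Rotskoff and Vanden-Eijnden (2022) obtain a rate from the improvement of the proposals, in an idealised model where the proposal equals the current law of the chain. We know of no published polynomial bound for an AIC whose initial kernel is exponentially slow.

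This paper gives two such bounds. The algorithm is defined in section 2. It combines the normal proposals and the averaging of estimates suggested by Gåsemyr, but differs from his basic scheme by updating at every iteration and never fixing the proposal. In section 3 we turn his heuristic argument into a proof, for targets within a constant factor of a normal distribution and adaptation weights of order $t^{-1/2}$. The burn in is polynomial in the dimension and in the initial divergence (Theorem 1). In section 4 we fix a target, which may be far from normal but must satisfy two regularity conditions, and use equal weights. A different argument gives a burn in that is polynomial in the initial misfit (Theorem 2). Section 5 compares these results with the IC. Two lemmas are proved in appendices A and B. The results concern orders of growth, and the constants are not of practical size.

## 2 Definition and basic properties

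Let $\pi$ be a positive density on $\mathbb R^d$, and put $\xi(x)=(1,x^T)^T$. We identify the normal distribution $N(\mu,\Sigma)$ with its moment matrix $M=E\,\xi\xi^T$. Then $\det M=\det\Sigma$, and the density $p$ satisfies
$$\log p(x)=-\tfrac12\{Q(x)+\log\det M\}+\text{const},$$
where
$$Q(x)=\xi(x)^TM^{-1}\xi(x)=1+(x-\mu)^T\Sigma^{-1}(x-\mu).$$
Write $w=\pi/p$, let $K$ be the kernel of the IC with proposal $p$, and put
$$a(s)=\int\min\{p(y),\pi(y)/s\}\,dy .$$
The probability of acceptance from $x$ is $a(w(x))$. The function $a(s)$ is nonincreasing, and $sa(s)$ is nondecreasing.

Choose weights $\gamma_t\in(0,1/2]$ and any nondegenerate $P_0=N(\mu_0,\Sigma_0)$, and put $X^0=\mu_0$. At iteration $t$, draw $Y^t=\mu_{t-1}+\Sigma_{t-1}^{1/2}Z^t$, where $Z^t$ is standard normal, and draw an independent uniform $U^t$. Put $X^t=Y^t$ if $U^t\le w_{t-1}(Y^t)/w_{t-1}(X^{t-1})$, and $X^t=X^{t-1}$ otherwise. Then set
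$$M_t=(1-\gamma_t)M_{t-1}+\gamma_t\,\xi(X^t)\xi(X^t)^T. \tag{1}$$
A subscript $t$ on $P,p,\mu,\Sigma,Q,w,K$ or $a$ refers to the proposal given by $M_t$. The history up to time $t$ is $\mathcal F_t$, the law of $X^n$ is $P^n$, and $\|\nu\|=\sup_A|\nu(A)|$. Inequalities between symmetric matrices are in the positive semidefinite order.

The first lemma concerns a fixed proposal. It is a truncated form of Gåsemyr's forward coupling, and is closely related to the transition formula of Smith and Tierney (1996).

**Lemma 1** *Let $s>0$. For every $x$ and $\ell$:*

*(i) If $|f|\le1$, $\Pi(f)=0$ and $f$ vanishes outside $\{w\le s\}$, then $|K^\ell f(x)|\le(1-a(s))^\ell$.*

*(ii) If $A\subseteq\{w\le s\}$, then $K^\ell(x,A)\le \Pi(A)/(sa(s))+(1-a(s))^\ell$.*

**Proof:** (i) If $w(x)>s$, then $Kf(x)=\Pi(f)/w(x)=0$. If $w(x)\le s$, then $K(x,\cdot)$ dominates the measure with density $\min(p,\pi/s)$. This measure has mass $a(s)$ and integrates $f$ to zero. Hence $Kf$ vanishes outside $\{w\le s\}$, has $\Pi$-mean zero and is bounded by $1-a(s)$. Now iterate.

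(ii) Call an iteration from $x$ a renewal if $U\le w(Y)/s'$, where $s'=\max(s,w(x))$. A renewal is an acceptance. Given the past and a renewal, the new state has density at most $\pi/(s'a(s'))\le\pi/(sa(s))$, and $K$ preserves this bound. Conditioning on the first renewal gives the first term. A state with $w>s$ can be left only by a renewal. So a path that ends in $A$ without a renewal has stayed in $\{w\le s\}$ and missed $\ell$ chances of probability $a(s)$. □

The next lemma says that the new state is at least as heavy as the candidate, and that the update never makes it heavier.

**Lemma 2** *For every $t\ge1$,*
$$w_{t-1}(X^t)\ge w_{t-1}(Y^t),\qquad Q_t(X^t)\le Q_{t-1}(X^t),\qquad w_t(X^t)\le w_{t-1}(X^t).$$

**Proof:** The first inequality holds because only a lighter candidate can be rejected. Put $r=Q_{t-1}(X^t)$ and $z=1-\gamma_t+\gamma_tr$, so that $1\le z\le r$. By (1), $Q_t(X^t)=r/z$ and $\det M_t=(1-\gamma_t)^dz\det M_{t-1}$. Hence
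$$2\log\frac{p_t(X^t)}{p_{t-1}(X^t)}\ge r(1-1/z)-\log z\ge z-1-\log z\ge0. \qquad\square$$

From now on we fix a final time $n$ and put
$$L=\log n,\qquad q=2d+1+15L.$$
Let $\Omega_t$ be the event that $1+|Z^i|^2\le q$ and $U^i\ge n^{-5}$ for all $i\le t$. Since $Ee^{|Z|^2/3}\le e^{2d/3}$, each of these inequalities fails with probability at most $n^{-5}$. By Lemma 2 and induction, on $\Omega_t$ we have $Q_i(X^i)\le Q_{i-1}(X^i)\le q$ for all $1\le i\le t$.

Over short periods the AIC behaves like an IC. Part (ii) below is a quantitative form of the comparison used by Roberts and Rosenthal (2007).

**Lemma 3** *There are absolute constants $c_0,C$ with the following property. Let $t+\ell\le n$, and suppose that $\Gamma=\gamma_{t+1}+\dots+\gamma_{t+\ell}\le c_0/q^2$.*

*(i) On $\Omega_{t+\ell}$, for $t\le j\le t+\ell$, we have $M_t/2\le M_j\le2M_t$ and*
$$|\log(p_j/p_t)|\le C\Gamma q^2\le\log2\quad\text{on }\{Q_t\le2q\}.$$
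*This set contains $X^t,\dots,X^{t+\ell}$ and $Y^{t+1},\dots,Y^{t+\ell}$, and its complement has $P_j$-probability at most $n^{-5}$.*

*(ii) On $\Omega_t$, for every $\mathcal F_t$-measurable function $f$ with $|f|\le1$,*
$$|E(f(X^{t+\ell})\mid\mathcal F_t)-K_t^\ell f(X^t)|\le C\ell\Gamma q^2 .$$

**Proof:** On $\Omega_j$ we have $(1-\gamma_j)M_{j-1}\le M_j\le(1+\gamma_jq)M_{j-1}$. Hence $(1-\Gamma)M_t\le M_j\le e^{\Gamma q}M_t$. It follows that $|Q_j-Q_t|\le C\Gamma qQ_t$, that $|\log\det M_j-\log\det M_t|\le C\Gamma q^2$, and that $\{Q_j\le q\}\subseteq\{Q_t\le2q\}$. This proves (i).

The density of an accepted move from $x$ to $y$ is $\min\{p(y),\pi(y)p(x)/\pi(x)\}$. So (i) gives $\|K_j(X^j,\cdot)-K_t(X^j,\cdot)\|\le C(\Gamma q^2+n^{-5})$ on $\Omega_j$. The difference in (ii) equals
$$\sum_{j=t}^{t+\ell-1}E\big\{(K_j-K_t)K_t^{t+\ell-j-1}f(X^j)\mid\mathcal F_t\big\},$$
and is therefore at most $C\ell(\Gamma q^2+\ell n^{-5})$ in absolute value. All weights used in this paper satisfy $\gamma_j\ge1/(j+1)$, which we assume throughout, so the last term can be absorbed. □

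Both theorems are finished by the same two observations. For an $\mathcal F_t$-measurable set $S$ with $\Pi(S)>0$, put $f_A=\{1_A-\Pi(A\mid S)\}1_S$. Then
$$\|\Pr(X^n\in\cdot\mid\mathcal F_t)-\Pi\|\le\sup_A|E(f_A(X^n)\mid\mathcal F_t)|+\Pi(S^c)+\Pr(X^n\notin S\mid\mathcal F_t). \tag{2}$$

Next, put $W^u=w_{u-1}(Y^u)$. For a given $c>0$, let $R_u$ be the event that the last acceptance up to time $n$ occurs at $u$, and that $a_i(W^u)\ge c/W^u$ for $u\le i<n$. By Lemma 2, $w_i(X^i)\le W^u$ as long as $Y^u$ is held. Hence
$$\Pr(R_u\mid\mathcal F_u)\le\exp\{-c(n-u)/W^u\}. \tag{3}$$

## 3 High-dimensional models

**Theorem 1** *Let $G$ be a nondegenerate normal distribution on $\mathbb R^d$ with density $g$. Suppose that $\pi=ge^\psi$, where $\psi$ is measurable and $\sup\psi-\inf\psi\le B$. Run the AIC with $\gamma_t=(t+3)^{-1/2}$ from any $P_0$, and put $D_0=\int p_0\log(p_0/g)$. There are constants $c,C>0$, depending only on $B$, such that for all $n\ge2$:*

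*(i)*
$$\|P^n-\Pi\|\le C\Big(\frac{D_0+d^2\log n}{\sqrt n}\Big)^{c}.$$

*(ii) For $1\le\ell\le n$,*
$$E\,\|\Pr(X^n\in\cdot\mid\mathcal F_{n-\ell})-\Pi\|\le C\ell^{-c}+C\Big(\frac{D_0+d^2\log n}{\sqrt n}\Big)^{c}.$$

The algorithm uses no knowledge of $G$ or $B$, and the target may be discontinuous and have any number of modes.

**Example 1.** Let the eigenvalues of the covariance of $G$ lie in $[r,r']$. Start with $\Sigma_0=rI$, at a point within Mahalanobis distance $d$ of the mean of $G$. Then $2D_0\le d^2+d\log(r'/r)$. Thus the conditioning of the target enters the burn in only through its logarithm.

In the rest of this section $c$ and $C$ depend only on $B$, and may change from line to line. We may assume that $B\ge1$ and, by affine equivariance, that $G=N(0,I)$. Since $\pi$ and $g$ are both densities, $|\psi|\le B$.

The Kullback–Leibler divergence of a proposal from $G$ is
$$D(M)=\tfrac12(\operatorname{tr}M-\log\det M-d-1).$$
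We write $D_t=D(M_t)$. Define
$$v(x)=\log\frac{g(x)}{p(x)}+D(M)=\tfrac12\{Q(x)-d-1\}-\tfrac12\{1+|x|^2-\operatorname{tr}M\}. \tag{4}$$
Then $\log w=v-D+\psi$. Moreover, the derivative of $D$ at $M$ in the direction $\xi(x)\xi(x)^T-M$ is exactly $-v(x)$. So the quantity favoured by the accept–reject step is, up to $\psi$, the rate at which the update reduces $D$. Such a reading of moment updates is familiar in optimisation; see Ollivier et al. (2017).

To include the second order term, let $M'=M+\sum_j\beta_j\{\xi(x_j)\xi(x_j)^T-M\}$, with $\beta_j\ge0$ and $\sum_j\beta_j\le1/2$. The eigenvalues of $\Delta=M^{-1/2}M'M^{-1/2}-I$ are at least $-1/2$, so $\operatorname{tr}\Delta-\log\det(I+\Delta)\le\operatorname{tr}\Delta^2$. This gives
$$D(M')-D(M)=-\sum_j\beta_jv(x_j)+\zeta,\qquad 0\le\zeta\le\Big\{\sum_j\beta_j\big(Q(x_j)+\sqrt{d+1}\big)\Big\}^2. \tag{5}$$

Take coordinates in which $\Sigma$ is diagonal with entries $\lambda_i$, let $m_i$ be the coordinates of $\mu$, and put $x_i=m_i+\sqrt{\lambda_i}z_i$. Then
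$$v=\sum_i\big\{\tfrac12(1-\lambda_i)(z_i^2-1)-\sqrt{\lambda_i}\,m_iz_i\big\},\qquad 2D=\sum_i(\lambda_i-1-\log\lambda_i+m_i^2). \tag{6}$$
Under $p$, the variable $v$ has mean zero and variance
$$\sigma^2=\sum_i\{\tfrac12(1-\lambda_i)^2+\lambda_im_i^2\}.$$
Gaussian hypercontractivity gives $E_pv^4\le81\sigma^4$, and hence $E_pv^+\ge\sigma/18$. By the Paley–Zygmund inequality there is an absolute $\kappa\in(0,1)$ with $P(v\ge2\kappa\sigma)\ge\kappa$. Put $\eta=\kappa^2/100$.

The next lemma controls the effect of the accept–reject step. A chain with a bad proposal may need exponential time to mix, but it reaches large values of $v$ in bounded time.

**Lemma 4** *There are constants $\sigma_*\ge(B+2)/\kappa$, $D_*$ and $\ell_0$, depending only on $B$, with the following property. If $D(M)\ge D_*$ and $h=\kappa\max(\sigma,\sigma_*)$, then $K^\ell(x,\{v<h\})\le\eta$ for all $x$ and all $\ell\ge\ell_0$.*

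**Proof:** For $\tau\ge h$ put $I_\tau=E_p\min(e^v,e^\tau)$ and $s=e^{\tau+B-D}$. Then
$$\{v<h\}\subseteq\{w\le s\},\qquad \Pi(v<h)\le e^{h+B-D},\qquad sa(s)\ge e^{-B-D}I_\tau.$$
By Lemma 1(ii),
$$K^\ell(x,\{v<h\})\le e^{h+2B}/I_\tau+\exp(-\ell e^{-2B-\tau}I_\tau).$$
It therefore suffices to find $\tau\ge h$ with $I_\tau\ge2e^{h+2B}/\eta$ and $e^{-\tau}I_\tau\ge c$.

If $\sigma\ge\sigma_*$, take $\tau=2h$. Then $I_\tau\ge\kappa e^{2h}$, and both requirements hold when $\sigma_*$ is large enough. Fix such a $\sigma_*$.

Now let $\sigma<\sigma_*$, so that $h=\kappa\sigma_*$. Let $R$ be a large constant, and put $D_*=R^2\sigma_*^2$. Since $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$, we would have $D\le R^2\sigma^2<D_*$ if every $\lambda_i$ were at least $R^{-2}$. So we may assume that $\lambda_1<R^{-2}$. On one of the intervals $0\le\pm z_1\le R$, the first term of $v$ in (6) is at least $z_1^2/2-1$. Independently, the sum of the other terms is at least $-2\sigma_*$ with probability at least $3/4$. With $\tau=R^2/2$ we obtain
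$$I_\tau\ge\tfrac14Re^{-1-2\sigma_*}.$$
Both requirements hold when $R$ is large enough. □

**Proof of Theorem 1:** Put $\epsilon=(D_0+q^2L)/\sqrt n$. It is enough to prove (ii) with $\epsilon$ in place of the ratio in the theorem. Indeed, when that ratio is at most 1, $\epsilon$ is at most a constant times its square root, and (i) is the case $\ell=n$. We may assume that $\epsilon$ is smaller than any given constant. In particular $n$ is large.

*Step 1. The early iterations.* By Lemma 2, $v_{t-1}(X^t)\ge v_{t-1}(Y^t)-B$, and $v_{t-1}(Y^t)$ has conditional mean zero. On $\Omega_{t-1}$ we have $Q_{t-1}(X^t)\le\max(q,1+|Z^t|^2)$. By (5), and since $D\ge0$,
$$E(D_t;\Omega_t)\le E(D_{t-1};\Omega_{t-1})+B\gamma_t+Cq^2\gamma_t^2.$$
Let $m=\lceil26\ell_0/\kappa\rceil$ and $n_1=\lceil C_1q^4L^2\rceil$, where $C_1$ is a large constant. Then $\gamma_tq^2L\le C_1^{-1/2}$ for $t\ge n_1$, and we may assume $n\ge16n_1$. Summation gives
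$$E(D_{n_1};\Omega_{n_1})\le D_0+Cq^2L. \tag{7}$$

*Step 2. A bad proposal improves.* Let $n_1\le t\le n-m$ and $\gamma=\gamma_{t+1}$. Condition on $\mathcal F_t$, and suppose that $\Omega_t$ holds and $D_t\ge D_*$. Let $v,\sigma,h$ refer to $M_t$. For $t<j\le t+m$, Lemmas 2 and 3(i) give
$$v(X^j)\ge v(Y^j)-B-2\ge v(Y^j)-h\quad\text{on }\Omega_{t+m},$$
and
$$E\{v(Y^j)^2;\Omega_{t+m}\}\le2\sigma^2\le2h^2/\kappa^2.$$
Hence $E\{v(X^j);\Omega_{t+m}\}\ge-3h/\kappa$.

If $j\ge t+\ell_0$, more is true. By Lemmas 4 and 3(ii), the probability that $v(X^j)<h$ or that $\Omega_{t+m}$ fails is at most $2\eta$. The Cauchy–Schwarz inequality then gives
$$E\{v(X^j);\Omega_{t+m}\}\ge(1-2\eta)h-2\eta h-2\sqrt\eta\,h/\kappa\ge h/2.$$

Apply (5) to $M_t$ and $M_{t+m}$. The coefficients $\beta_j$ lie in $[\gamma/2,\gamma]$, and on $\Omega_{t+m}$ we have $\zeta\le C(m\gamma q)^2\le m\gamma/8$. Also, since $h\ge3$,
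$$E\Big\{\sum_j\beta_jv(X^j);\Omega_{t+m}\Big\}\ge\gamma h\Big(\frac{m-\ell_0}4-\frac{3\ell_0}\kappa\Big)\ge\frac{3m\gamma}8 .$$
We conclude that
$$E\{(D_{t+m}-D_t)1_{\Omega_{t+m}}\mid\mathcal F_t\}\le-m\gamma_{t+1}/4\quad\text{on }\Omega_t\cap\{D_t\ge D_*\}. \tag{8}$$

Consider the grid $n_1,n_1+m,n_1+2m,\dots$. Sum (8) along it until $D$ first falls below $D_*$, and use (7). The decrements up to time $n/2$ add up to at least $c\sqrt n$. So the probability that $\Omega_n$ holds and $D_t\ge D_*$ at all grid times $t\le n/2$ is at most $C\epsilon$.

*Step 3. A good proposal stays good.* If $D(M)\le D_*+3$, the eigenvalues of $M$ and of $\Sigma$ lie in $[c,C]$, and (6) gives $\sigma\le C$. By (4), $|v|\le Cq$ on $\{Q\le2q\}$. Hence, if $t\ge n_1$ and $D_t\le D_*+2$, then (5) gives
$$|D_j-D_t|\le C\gamma_{t+1}q\le1\quad\text{on }\Omega_j,\qquad t\le j\le t+m. \tag{9}$$

We now use an exponential supermartingale, as in Hajek (1982). On $\Omega_t\cap\{D_*\le D_t\le D_*+2\}$, (8) and (9) give
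$$E\{e^{3L(D_{t+m}-D_t)}1_{\Omega_{t+m}}\mid\mathcal F_t\}\le1-\tfrac34Lm\gamma_{t+1}+CL^2\gamma_{t+1}^2q^2\le1,$$
provided $C_1$ is large. Suppose that $D_t\in[D_*,D_*+1]$ at a grid time. Then the probability that $\Omega_n$ holds and that $D$, observed on the grid, exceeds $D_*+2$ before it falls below $D_*$ is at most $n^{-3}$. There are at most $n$ such starting times. Together with step 2 and (9), this shows that
$$\Omega^*=\Omega_n\cap\{D_i\le D_*+3\text{ for all }n/2\le i\le n\}$$
has probability at least $1-C\epsilon$.

*Step 4. The chain mixes.* There is $\delta\in(0,1)$, depending only on $B$, such that $D(M)\le D_*+3$ implies
$$E_pw^{1+\delta}\le C,\qquad a(s)\ge c/s\quad(s\ge1). \tag{10}$$
For the first bound, choose $\theta=1+\delta$ so that $1-\theta(1-\lambda_i)\ge c$ for all $i$. By (6),
$$2\log E_pe^{\theta v}=\sum_i\Big[-\theta(1-\lambda_i)-\log\{1-\theta(1-\lambda_i)\}+\frac{\theta^2\lambda_im_i^2}{1-\theta(1-\lambda_i)}\Big]\le C\sigma^2,$$
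and $w\le e^{v+B}$. The second bound holds because $w\ge e^{-2\sigma-D-B}$ with $P$-probability at least $3/4$.

On $\Omega^*$ there is an acceptance after time $\lceil n/2\rceil$. Otherwise $M_n$ would be at most $e^{-c\sqrt n}M_{\lceil n/2\rceil}$ plus a matrix of rank one, which contradicts the eigenvalue bounds in step 3. If $u$ is the last acceptance and $w_n(X^n)>s\ge1$, then $W^u>s$, and $R_u$ occurs by (10). For $W>s$ we have $e^{-ck/W}\le C\{W/\max(s,k)\}^{1+\delta}$. Hence (3) and (10) give
$$\Pr(\Omega^*,\,w_n(X^n)>s)\le C\sum_{k\ge0}\max(s,k)^{-1-\delta}\le Cs^{-\delta}. \tag{11}$$

Let $4\le\ell\le\epsilon^{-1/3}$, and apply (2) with $t=n-\ell$ and $S=\{w_t\le\sqrt\ell\}$. On $\Omega_t\cap\{D_t\le D_*+3\}$, the first term is at most $e^{-c\sqrt\ell}+C\ell^2\epsilon$, by Lemmas 1(i) and 3(ii). The second is at most $C\ell^{-\delta/2}$, by (10). On $\Omega^*$, the event $X^n\notin S$ implies $w_n(X^n)>\sqrt\ell/2$, so (11) bounds the expectation of the third term. Altogether,
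$$E\,\|\Pr(X^n\in\cdot\mid\mathcal F_{n-\ell})-\Pi\|\le C\ell^{-\delta/2}+C\epsilon^{1/3}.$$
The left side is at most 1, and by Jensen's inequality it is nonincreasing in $\ell$. This covers the remaining values of $\ell$. □

**Remark 1** Steps 1 and 2 do not require the chain to be close to stationarity. They use only that the states are heavier than the candidates. This is the part of Gåsemyr's heuristic argument that survives in high dimension, with $D$ as the distance that is reduced.

## 4 General targets in fixed dimension

When $\Pi$ is far from normal, the link between $\log w$ and $v$ is lost. We use another mechanism. A proposal that misses the centre of the target leads to states far out in its own tails. Such states make the determinant of the fit grow so fast that this cannot go on for long.

Let $\pi\propto e^{-V}$, where $V:\mathbb R^d\to[1,\infty)$ is locally Lipschitz. We assume that, for some positive constants $b$ and $k$,
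$$|x|+|\nabla V(x)|\le bV(x)^k\quad\text{for almost all }x, \tag{12}$$
$$V(\theta x)\le V(x)+b\quad\text{for all }x\text{ and }0\le\theta\le1. \tag{13}$$
Condition (13) holds if $V$ is convex, or if $V$ is nondecreasing along rays outside some ball. Both conditions hold for finite normal mixtures, for logistic regression posteriors with normal or Laplace priors, and for $V(x)=(1+|x|^2)^{\beta}$ with any $\beta>0$. In the last example with $\beta<1$, every normal proposal has unbounded weights.

**Theorem 2** *Assume (12) and (13). Run the AIC with $\gamma_t=1/(t+1)$ from any $P_0$, and put*
$$\rho=2+V(\mu_0)+\operatorname{tr}\Sigma_0+\operatorname{tr}\Sigma_0^{-1}.$$
*There are constants $c,C>0$, depending on $\pi$ (and so on $d$) but not on $P_0$, such that for all $n\ge\rho^C$,*
$$\|P^n-\Pi\|\le Cn^{-1/2}+C(\log n)\,\Pi\big(|x|>c\sqrt{\log n}\big). \tag{14}$$

By (12), the right side of (14) tends to zero. It does so at a polynomial rate if $\Pi$ has sub-Gaussian tails.

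In this section and in the appendices, constants depend only on $\pi$. Let $\mathbb B_r=\{|x|\le r\}$. For an ellipsoid $\mathcal E$, let $\mathcal E(\alpha)$ be its copy scaled by $\alpha$ about its centre. The next two lemmas are proved in appendices A and B.

**Lemma 5** *Let $\gamma_t=1/(t+1)$ and $H=\rho+L^9$, and put $\Omega'_t=\Omega_t\cap\{V(X^i)\le H\text{ for all }i\le t\}$. Then $\Pr(\Omega'_n)\ge1-Cn^{-4}$.*

**Lemma 6** *Assume (12) and (13). There is $\alpha\in(0,1)$ such that every ellipsoid $\mathcal E$ with $\Pi(\mathcal E(\alpha))\ge\Pi(\mathcal E)/5$ contains $\mathbb B_{1/2}$.*

**Proof of Theorem 2:** Here
$$(t+1)M_t=M_0+\sum_{i=1}^t\xi(X^i)\xi(X^i)^T$$
is increasing in $t$. On $\Omega'_t$, (12) gives $M_t\le H^CI$. By taking the exponent in $n\ge\rho^C$ large, we may assume that $n$ is large and that each fixed power of $H$ occurring below is at most $n^{1/100}$. Put
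$$J=\lceil320(d+1)/\alpha^2\rceil,\qquad N=\lfloor 2^{-J-2}n\rfloor,\qquad \ell=\lceil n^{1/5}\rceil.$$

*Step 1. The chain has the right proportions on a large ellipsoid.* For $N\le t\le n$ define
$$\mathcal E_t=\{Q_t\le1+L/10\},\qquad s_t=\max_{\mathcal E_t}w_t,\qquad S_t=\{w_t\le s_t,\ Q_t\le2q\}.$$
Thus $\mathcal E_t\subseteq S_t$. Suppose that $\Omega'_t$ holds. Since $\sum_{i=1}^tQ_t(X^i)\le(t+1)(d+1)$, the ellipsoid $\mathcal E_t$ contains a past state. A point $x^*$ at which $s_t$ is attained therefore has $V(x^*)\le H+L/20\le2H$.

By (12), $V$ differs from $V(x^*)$ by at most 1 within distance $cH^{-k}$ of $x^*$. Consider a ball around $x^*$ of radius $H^{-C}$ in the Mahalanobis metric of $\Sigma_t$. For large $C$, both $V$ and $\log p_t$ differ by at most 1 on this ball from their values at $x^*$. So $w_t\ge s_t/e^2$ there, and the ball has $P_t$-probability at least $H^{-C}n^{-1/20}\ge n^{-1/15}$.

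Let $t\le u\le t+N/L^3$, with $u+\ell\le n$. On $\Omega'_t\cap\Omega_u$, Lemma 3(i) now gives $S_t\subseteq\{w_u\le2s_t\}$ and $a_u(2s_t)\ge n^{-1/10}$. Let $f$ be $\mathcal F_t$-measurable and vanish outside $S_t$, with $|f|\le1$ and $\Pi(f)=0$. By Lemmas 1(i) and 3(ii), on the same event,
$$|E(f(X^{u+\ell})\mid\mathcal F_u)|\le\exp(-n^{1/10})+C\ell^2L^2/n\le n^{-1/2}. \tag{15}$$

Divide each of the intervals $(2^iN,2^{i+1}N]$, $0\le i<J$, into windows of length between $N/(2L^3)$ and $N/L^3$. In a window $(t,t']$, split the times into residue classes modulo $\ell$. Apply the Azuma–Hoeffding inequality in each class, with deviation $n^{2/5}L$. With (15), this gives $|\sum_{t<u\le t'}f(X^u)|\le n^{2/3}$ on $\Omega'_n$, outside an event of probability at most $Cne^{-cL^2}$.

We use this for $f=\frac12\{\phi-\Pi(\phi\mid\mathcal E_t)\}1_{\mathcal E_t}$, where $\phi$ is the indicator of $\mathcal E_t(\alpha)$ or an entry of $\xi\xi^T1_{\mathbb B_{1/2}}$. With probability at least $1-Cn^{-4}$, the event $\Omega'_n$ holds and
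$$\Big|\sum_{t<u\le t'}\{\phi(X^u)-\Pi(\phi\mid\mathcal E_t)\}1_{\mathcal E_t}(X^u)\Big|\le2n^{2/3} \tag{16}$$
for all windows and all these $\phi$. In step 2 we work on this event.

*Step 2. The proposal finds the centre of the target.* We use the identity
$$\det\{(u+1)M_u\}=\det(uM_{u-1})\{1+Q_{u-1}(X^u)/u\},$$
which is familiar from least squares theory (Lai and Wei, 1982). Since $Q_{u-1}(X^u)\le q\le u$ for $u>N$, and $\det M_0\ge\rho^{-d}$,
$$\sum_{N<u\le2^JN}\frac{Q_{u-1}(X^u)}u\le2\log\frac{\det\{(n+1)M_n\}}{\det M_0}\le4(d+1)L.$$
So on one of the $J$ intervals, say $(T,2T]$, the average of $Q_{u-1}(X^u)$ is at most $8(d+1)L/J$. If $t$ is the start of the window containing $u$, then $Q_t\le2Q_{u-1}$. The average of $Q_t(X^u)$ is therefore at most $\alpha^2L/20$, and $X^u\in\mathcal E_t(\alpha)$ for at least half of the times in $(T,2T]$.

Call a window central if at least a quarter of its states lie in $\mathcal E_t(\alpha)$. The central windows cover at least a third of $(T,2T]$. In such a window, (16) gives $\Pi(\mathcal E_t(\alpha)\mid\mathcal E_t)\ge1/5$, so $\mathbb B_{1/2}\subseteq\mathcal E_t$ by Lemma 6. A second use of (16) gives
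$$\sum_{t<u\le t'}\xi(X^u)\xi(X^u)^T\ge\frac{t'-t}4\int_{\mathbb B_{1/2}}\xi\xi^Td\Pi-Cn^{2/3}I\ge c(t'-t)I.$$
Sum over the central windows, and note that $cn\le2T\le n/4$. It follows that
$$\Omega^*=\Omega'_n\cap\{M_i\ge cI\text{ for all }n/4\le i\le n\}$$
has probability at least $1-Cn^{-4}$.

*Step 3. The chain is seldom held in the tails.* Put $t=n-\ell$. If $M_t\ge cI$, then $\mathcal E_t\supseteq\mathbb B_r$, where $r$ is a constant multiple of $\sqrt L$. By (2) and (15),
$$\|P^n-\Pi\|\le Cn^{-1/2}+\Pi(\mathbb B_r^c)+\Pr(\Omega^*,\,X^n\notin S_t). \tag{17}$$

Suppose that $\Omega^*$ holds and $X^n\notin S_t$. Then $w_t(X^n)>s_t$ and $|X^n|>r$. The last acceptance occurs at some $u>n/2$. Otherwise we would have $Q_t(X^n)\le2Q_n(X^n)\le6$, and so $X^n\in\mathcal E_t$.

Write $\omega_i=(\det\Sigma_i)^{1/2}$. For $n/4\le i\le n$ we have $cI\le M_i\le4M_n\le8M_t$, and hence $c\le\omega_i\le C\omega_t$. On $\mathbb B_1$ we have $\pi\ge c$ and $p_i\ge c/\omega_i$, so
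$$a_i(s)\ge c\min(1/\omega_t,\,1/s).$$
By Lemmas 2 and 3(i),
$$W^u\ge w_n(X^n)\ge s_t/2\ge w_t(0)/2\ge c\,\omega_t .$$
Thus $W^u\ge c$, and $R_u$ occurs.

When $W^u\ge c$, the right side of (3) is at most $CW^u/(n-u+1)$. Moreover, $E(W^u;|Y^u|>r)=\Pi(\mathbb B_r^c)$, whatever the proposal is. Summing over $u$, the last term of (17) is at most $CL\,\Pi(\mathbb B_r^c)$. This proves (14). □

## 5 Comparison with the independent chain

A chain cannot enter a set before a candidate falls in it. For the IC with proposal $P_0$, and any set $A$ not containing the initial state, we therefore have
$$\|P^n-\Pi\|\ge\Pi(A)-nP_0(A). \tag{18}$$

**Example 2.** Let $\pi$ be as in Theorem 1 with $G=N(0,I)$ and $B$ fixed. Let $P_0=N(0,2I)$, so that $D_0\le d$. For $A=\{0<|x|^2\le3d/2\}$ we have $\Pi(A)\to1$ as $d\to\infty$, while $P_0(A)\le e^{-cd}$. By (18), the IC needs a number of iterations that is exponential in $d$. The AIC of Theorem 1 needs $O(d^4\log^2d)$.

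**Example 3.** Let $\Pi$ be a fixed finite normal mixture, and let $P_0=N(\mu_0,I)$ with $|\mu_0|\to\infty$. Take for $A$ a ball with $\Pi(A)\ge3/4$. By (18), the IC needs at least $\exp\{(\frac12-o(1))|\mu_0|^2\}$ iterations. Since $\rho\le C|\mu_0|^2$, the AIC of Theorem 2 needs at most a power of $|\mu_0|$.

**Remark 2** A power of $\rho$ is necessary in Theorem 2. With equal weights, $\Sigma_t\ge\Sigma_0/(t+1)$. Take $\mu_0=0$ and $\Sigma_0=rI$ with $r$ large. The probability that one of the first $n$ candidates falls in a fixed ball is at most $Cn(n/r)^{d/2}$. So at least $cr^{d/(d+2)}$ iterations are needed.

**Remark 3** A tail term of the kind in (14) is also present for every fixed normal proposal. Applied to the complement of a ball, (18) shows that the error of such an IC is at least $\Pi(|x|>C\sqrt{\log n})-1/n$ for large $n$, where $C$ depends on the proposal.

## Appendix A Proof of Lemma 5

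We may assume that $n$ is large. On $\Omega_n$, an accepted move raises $V$ by at most $5L+q/2$. So the first $\lceil L^4\rceil$ iterations raise it by at most $CL^5$. The remaining times are covered by at most $CL^4$ windows $(t,t']$ with $t'-t\le t/L^3$, and Lemma 3(i) applies in each. We show that, outside an event of probability at most $Cn^{-4}$, $V$ rises by at most $CL^4$ within every window. The total rise is then at most $CL^8\le L^9$.

Fix a window and write $w=w_t$. For $1\le2^j\le n$, choose $s_j$ with
$$P_t(w>s_j)\le2^{-j}\le P_t(w\ge s_j),$$
and put $r_j=2^j\lceil L^2\rceil$. For $i$ in the window, on $\Omega_{i-1}$, the conditional probability that $w(Y^i)\ge s_j$ is at least $2^{-j}/3$. The conditional probability that $w(Y^i)>s_j$ is at most $3\cdot2^{-j}$. We apply Chernoff's bound for adapted indicators, and a union bound over all windows, runs and $j$. On $\Omega_n$, outside an event of probability at most $n^3e^{-cL^2}$, we obtain:

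(a) Every run of $r_j$ consecutive candidates in the window contains one with $w\ge s_j$.

(b) Every run of at most $r_j$ consecutive candidates contains at most $7L^2$ with $w>s_j$.

Fix $u$ in the window. Call $i\in(t,u]$ a record if $w(Y^i)>w(Y^{i'})$ for all $i<i'\le u$. By (a), a record with $r_j\le u-i<2r_j$ has $w(Y^i)>s_j$. By (b), there are at most $7L^2$ such records for each $j$. At most $r_0$ records have $u-i<r_0$. Hence there are at most $CL^3$ records.

Put $x_i=\log w(X^i)$ and $y_i=\log w(Y^i)$. By Lemmas 2 and 3(i), and since $U^i\ge n^{-5}$,
$$y_i\le x_i+2,\qquad x_i\ge x_{i-1}-6L.$$
Take a level $z$ with $x_u<z\le x_t$, and let $i$ be the last time in $[t,u]$ with $x_i\ge z$. Then $Y^{i+1}$ is accepted, and
$$z-6L\le\max_{i<i'\le u}y_{i'}<z+2.$$
The last time at which this maximum is attained is a record. Levels $7L$ apart give different records, so $x_t-x_u\le CL^4$. Finally, $|\log p_t(X^u)-\log p_t(X^t)|\le q$. Hence $V(X^u)-V(X^t)\le CL^4$. □

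## Appendix B Proof of Lemma 6

Write $\mathcal E=\{x:|x-\mu|_*\le1\}$ for a suitable Euclidean norm $|\cdot|_*$. Let $\alpha<1/12$, and let $i$ range over the integers in $[0,1/(12\alpha)]$. The constants below do not depend on $\alpha$ or $\mathcal E$.

Suppose first that $|\mu|_*>1/2$. Consider the images of $\mathcal E(\alpha)$ under the maps
$$x\mapsto(1-3i\alpha/|\mu|_*)\,x.$$
In the norm $|\cdot|_*$ they have radius at most $\alpha$, and their centres are $3\alpha$ apart and within $1/4$ of $\mu$. So they are disjoint subsets of $\mathcal E$. By (13), each has probability at least $2^{-d}e^{-b}\Pi(\mathcal E)/5$. This is impossible for small $\alpha$. Hence $|\mu|_*\le1/2$, and in particular $0\in\mathcal E$.

Let $\nu$ be the volume of $\mathcal E\cap\mathbb B_1$. Then $\Pi(\mathcal E)\ge c\nu$. By convexity, $\mathcal E\cap\mathbb B_r$ has volume at most $r^d\nu$ for $r\ge1$. By (12), $\pi(x)\le C\exp(-c|x|^{1/k})$. Summing over shells, we find a constant $r_0$ with $\Pi(\mathcal E\setminus\mathbb B_{r_0})\le\Pi(\mathcal E)/10$. So the set $A=\mathcal E(\alpha)\cap\mathbb B_{r_0}$ has $\Pi(A)\ge\Pi(\mathcal E)/10$.

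Suppose that some vector $y$ has $|y|_*=1$ and $|y|\le1$. The translates $A+3i\alpha y$ are disjoint subsets of $\mathcal E\cap\mathbb B_{r_0+1}$. On this ball $\pi$ is bounded above and below by positive constants, so each translate has probability at least $c\,\Pi(\mathcal E)$. This is again impossible for small $\alpha$. Hence $|x|_*\le|x|$ for all $x$. For $|x|\le1/2$ we get $|x-\mu|_*\le1$, as required. □
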